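# Exact Convex Conditions for Model Reference Control from Noisy Input/Output Data

Claude

*Autonomous unpublished manuscript*

**Abstract**—Model reference control seeks a controller under which an unknown system responds like a given reference model. We study when noisy input/state or input/output data guarantee internal stability and a relative tracking error below $\varepsilon<1$. The systems consistent with the data may form any compact set. The reference model has as many inputs as the system and no zeros on the unit circle. For controllers that are solved for the reference input, the tracking requirement is exactly convex, and stability reduces to a winding number that does not depend on the controller. No common Lyapunov function is imposed. If this number is nonnegative for some consistent system, as under the classical matching conditions, the conditions are necessary and sufficient among all linear controllers, including time-varying ones. For a single-input canonical form, we also show that the guaranteed error can be exponentially small while the system remains exponentially uncertain.

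**Index Terms**—Data-driven control, model reference control, data informativity, robust performance.

## I. Introduction

Model reference control (MRC) specifies the desired closed-loop response by a reference model. When the system is unknown, the controller must be found from data, either online or from a recorded experiment [4]. In the offline case, the informativity framework [5] asks whether one controller works for every system that explains the data.

Wang, Baldi and van Waarde [1] answered this question for input/state data and static gains. For noise bounded by a quadratic matrix inequality (QMI), they characterized when all consistent closed-loop *matrices* can be placed near those of the reference model. They left input/output data open. Their later work [2], [3] treats adaptive laws with measured state.

The distance between matrices is a substitute for the tracking error. Guaranteeing the tracking error itself is a robust performance problem with real parametric uncertainty, and such problems are nonconvex in general. Existing methods deal with this in three ways. The lossless conditions of [6]–[8], including the recent input/output results in [8], require a Lyapunov or storage function common to all consistent systems. Multivariable frequency-domain methods use convex inner approximations that depend on an initial controller [9], [10]. Exact convex conditions, with unrestricted controller order, exist for special cases such as one single-input single-output model [11] or rank-one uncertainty [12].

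We show that MRC needs no such relaxation. We assume that the consistent set is compact, that the relative tolerance is below one, and that the reference model has as many inputs as the system and no zeros on the unit circle. The contributions are as follows.

- For controllers written as "reference input = polynomial filter of the measured signals", we give a necessary and sufficient condition for tracking with internal stability (Theorem 1). It consists of a convex inequality and an integer condition that does not involve the controller. It holds for each fixed controller degree, covers static gains, and allows unstable, nonminimum-phase and multivariable systems.
- If that integer is nonnegative for some consistent system, these controllers achieve whatever any linear time-varying controller achieves (Theorem 2).
- For noise models described by polynomial inequalities, the convex inequality is equivalent to a hierarchy of linear matrix inequalities (LMIs) (Theorem 3). For QMI noise it can be checked in polynomial time, and solved to any accuracy in polynomial time under given bounds on degree and coefficients (Theorem 4).
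- For scalar input and output and a minimum-phase reference model of relative degree one, we find the best relative error of linear controllers up to a factor of three (Theorem 5). For systems without zeros and energy-bounded noise, we bound it by the uncertainty in the input gain alone, times an explicit factor (Theorem 6).

Several ingredients are classical. Solving the controller for the reference input underlies unfalsified control [13] and virtual reference tuning [14]. Identity (1) is the inversion of a conic sector [15]. The winding number has the form used in the $\nu$-gap metric [16], and averaging over time shifts follows [17]. Section VI uses ideas of Bode, Horowitz [18] and Szegő [19]. To our knowledge, the resulting characterizations are new.

Section II collects known results. Sections III and IV characterize informativity, and Section V gives computable conditions. Section VI studies the best achievable error, Section VII gives an example, and Section VIII concludes.

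## II. Preliminaries

### A. Notations

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the norm of $\ell_2$, the square-summable sequences indexed by $t\ge0$. Transfer matrices are functions of the *delay* $\zeta$. They are stable if they have no poles in the closed unit disc $\overline{\mathbb D}$. A stable transfer matrix and its convolution operator share the same symbol.

The unit circle is $\mathbb T$, and $\operatorname{wind}f$ is the winding number of $f(\mathbb T)$ about zero. The mean of $f$ over $\mathbb T$ is $\int f$, and $\operatorname{GM}(f)=\exp\int\log f$. The block Toeplitz operator on $\ell_2$ with symbol $M$ is $T_M$. A polynomial matrix of the form $V^\top V$ is a sum of squares (SOS).

### B. Auxiliary results

Expanding the squares shows that, in any inner product space,

$$|a-(1-\varepsilon^2)b|^2-\varepsilon^2|a|^2=(1-\varepsilon^2)\big(|a-b|^2-\varepsilon^2|b|^2\big).\tag{1}$$

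**Lemma 1** ([20]). (i) Let $M$ be square and continuous on $\mathbb T$. If $T_M$ is onto, then $\det M$ has no zeros on $\mathbb T$ and $\dim\ker T_M=-\operatorname{wind}\det M$. (ii) If $M$ is bounded and Hermitian and $T_M\le0$, then $M\le0$ almost everywhere.

**Lemma 2** ([21]). Let $g_1,\dots,g_J$ be real polynomials in $\xi$, and let $c-|\xi|^2$ be a nonnegative combination of them for some $c$. A symmetric polynomial matrix that is positive definite on $\{\xi\mid g_j(\xi)\ge0\ \forall j\}$ equals $\delta I+\Xi_0+\sum_jg_j\Xi_j$ for some $\delta>0$ and SOS matrices $\Xi_j$.

**Lemma 3** ([22]). Let $\mathcal Q$ be a quadratic map with a fixed number of components, and let $p$ be a polynomial of fixed degree, both with rational coefficients. Whether $p(\mathcal Q(\xi))=0$ has a real solution is decidable in time polynomial in the number of variables and the bit length.

## III. Data Informativity for MRC with Guaranteed Tracking Error

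Consider the system

$$x(t+1)=Ax(t)+Bu(t)+Ew(t),\quad z(t)=Cx(t),\quad [A\ \ B]=S+E\Theta.\tag{2}$$

Here $x(t)\in\mathbb R^n$ is measured, $u(t)\in\mathbb R^m$ is the input, $w(t)\in\mathbb R^q$ is noise, and $z$ is the controlled output. The matrices $S,E,C$ are known, with $E^\top E=I$ and $E^\top S=0$. The matrix $\Theta$ is unknown. Two cases are of interest.

- *Input/state data.* With $S=0$ and $E=C=I$, this is the system of [1].
- *Input/output data.* Let $x(t)=\operatorname{col}(y(t),\dots,y(t-l+1),u(t-1),\dots,u(t-l'))$ with known lags $l\ge1$, $l'\ge0$. Let $E=C^\top=\operatorname{col}(I,0)$, and let $S$ contain the shift relations. Then (2) is the autoregressive model $y(t+1)=\Theta\operatorname{col}(x(t),u(t))+w(t)$, with $z=y$.

Collect the data in $X_-=[x(0)\cdots x(T-1)]$, $X_+=[x(1)\cdots x(T)]$ and $U_-=[u(0)\cdots u(T-1)]$. Put $Y_+=E^\top X_+$ and $Z_-=\operatorname{col}(X_-,U_-)$. If the matrix of noise samples lies in a known set $\mathcal W$, the consistent systems form the set

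$$\Sigma=\{\Theta\mid Y_+-\Theta Z_-\in\mathcal W\}.$$

The reference model is

$$x_{\rm m}(t+1)=A_{\rm m}x_{\rm m}(t)+B_{\rm m}r(t),\qquad z_{\rm m}(t)=C_{\rm m}x_{\rm m}(t),\tag{3}$$

with $A_{\rm m}$ Schur and transfer matrix $G(\zeta)=\zeta C_{\rm m}(I-\zeta A_{\rm m})^{-1}B_{\rm m}$. We assume throughout:

- **(A1)** $\Sigma$ is nonempty and compact.
- **(A2)** $r(t)\in\mathbb R^m$, and $G$ has full column rank on $\mathbb T$.
- **(A3)** $0<\varepsilon<1$ and $\gamma>0$. We write $\mu=(1-\varepsilon^2)\gamma^2$.

The set $\Sigma$ is compact if $\mathcal W$ is compact and $Z_-$ has full row rank. Theorems 1, 2 and 5 use nothing about $\Sigma$ beyond (A1), so they also cover prior knowledge and measurement errors in the data.

A *linear controller* is any law

$$u(t)=\sum_{s\le t}\big(K(t,s)x(s)+L(t,s)r(s)\big),\quad\text{written } u=\mathcal Kx+\mathcal Lr.\tag{4}$$

For input/output data this is dynamic output feedback. Put

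$$v=\operatorname{col}(x,u),\qquad \bar C=[C\ \ 0],\qquad P_\Theta(\zeta)=[I-\zeta A\ \ {-\zeta B}].$$

With zero initial state, (2) reads $P_\Theta v=\zeta Ew$. The controller *stabilizes* $\Theta$ if the map $\mathcal S_\Theta:(d,r)\mapsto v$ defined by (4) and $P_\Theta v=d$ is bounded on $\ell_2$. The signal $d$ represents an initial state and arbitrary state disturbances.

**Definition 1** (Informativity for $(\varepsilon,\gamma)$-MRC). A controller *achieves $(\varepsilon,\gamma)$-matching* if it stabilizes every $\Theta\in\Sigma$ and there is a $c<1$ such that, from zero initial states,

$$\|z-z_{\rm m}\|^2\le c\big(\varepsilon^2\|z_{\rm m}\|^2+\gamma^2\|w\|^2\big)\quad\text{for all }\Theta\in\Sigma,\ r,w\in\ell_2.\tag{5}$$

The data are *informative for $(\varepsilon,\gamma)$-MRC* if some linear controller achieves $(\varepsilon,\gamma)$-matching.

Thus $\varepsilon$ bounds the relative tracking error, and $\gamma$ bounds the effect of noise during operation. The restriction $\varepsilon<1$ says that the closed loop tracks better than the zero response.

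We first consider controllers in *inverse form*,

$$R(\zeta)v=(1-\varepsilon^2)r,\tag{6}$$

where $R$ is a real $m\times(n+m)$ polynomial matrix. We call (6) well posed if the last $m$ columns of $R(0)$ are independent. It is then a linear controller.

The subspace $\mathcal V(\zeta)=\{v\in\mathbb C^{n+m}\mid P_\Theta(\zeta)v\in\operatorname{im}E\}$ does not depend on $\Theta$. Define

$$J_R(\Theta,\zeta,v)=|(\bar C-G(\zeta)R(\zeta))v|^2-\varepsilon^2|\bar Cv|^2-\mu|P_\Theta(\zeta)v|^2,\tag{7}$$

and consider the condition

$$J_R(\Theta,\zeta,v)<0\quad\text{for all }\Theta\in\Sigma,\ \zeta\in\mathbb T,\ 0\ne v\in\mathcal V(\zeta).\tag{8}$$

Since $R$ enters only the first square in (7), *condition (8) is convex in $R$ for every set $\Sigma$.* Finally, define the *index*

$$\iota(\Theta)=\operatorname{wind}\det M_\Theta,\qquad M_\Theta(\zeta)=\begin{bmatrix}P_\Theta(\zeta)\\ G(\zeta)^*\bar C\end{bmatrix},\tag{9}$$

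whenever $\det M_\Theta$ has no zeros on $\mathbb T$.

**Theorem 1.** Assume (A1)–(A3), and let $\chi_\Theta=\det\operatorname{col}(P_\Theta,R)$.

(a) If $R$ satisfies (8), then $\iota(\Theta)$ is defined for every $\Theta\in\Sigma$ and equals the number of zeros of $\chi_\Theta$ in $\overline{\mathbb D}$.

(b) The controller (6) is well posed and achieves $(\varepsilon,\gamma)$-matching if and only if $R$ satisfies (8) and $\iota=0$ on $\Sigma$.

*Proof.* (a) For $s\in[0,1]$ and $\zeta\in\mathbb T$, consider

$$M^s=\begin{bmatrix}P_\Theta\\ (1-s)G^*\bar C+sG^*GR\end{bmatrix}.$$

Suppose $M^sv=0$ with $v\ne0$. Then $P_\Theta v=0$, so (8) gives $|\bar Cv-GRv|<\varepsilon|\bar Cv|$. Hence $\operatorname{Re}\,(GRv)^*\bar Cv>0$, and in particular $GRv\ne0$. Multiplying the second block row by $(Rv)^*$ gives

$$(1-s)\operatorname{Re}\,(GRv)^*\bar Cv+s|GRv|^2=0,$$

a contradiction. So $\det M^s$ never vanishes on $\mathbb T$, and its winding number does not depend on $s$. Now $M^0=M_\Theta$ and $\det M^1=\det(G^*G)\chi_\Theta$, where $\det(G^*G)>0$. The argument principle gives (a).

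(b) The closed loop is $\operatorname{col}(P_\Theta,R)v=\operatorname{col}(d,(1-\varepsilon^2)r)$, and $\chi_\Theta(0)$ is the determinant of the last $m$ columns of $R(0)$. So (6) is well posed and stabilizes $\Theta$ if and only if $\chi_\Theta$ has no zeros in $\overline{\mathbb D}$.

Suppose this holds for all $\Theta\in\Sigma$. For $\zeta\in\mathbb T$, the equations $P_\Theta v=\zeta Ew$ and $Rv=(1-\varepsilon^2)r$ define a bijection $(w,r)\mapsto v$ from $\mathbb C^{q+m}$ onto $\mathcal V(\zeta)$. It is the closed-loop frequency response, and it is continuous in $(\Theta,\zeta)$. By Parseval's identity, Lemma 1(ii), (A2) and compactness, (5) holds for some $c<1$ if and only if

$$|\bar Cv-Gr|^2<\varepsilon^2|Gr|^2+\gamma^2|w|^2$$

for all $\Theta$, $\zeta$ and $(w,r)\ne0$. By (1) with $a=\bar Cv$ and $b=Gr$, this is (8).

(Necessity): A controller achieving $(\varepsilon,\gamma)$-matching therefore satisfies (8), and (a) gives $\iota=0$.

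(Sufficiency): If (8) holds and $\iota=0$, then (a) gives well-posedness and stability, and (5) follows. ∎

Thus either all solutions of (8) stabilize all consistent systems, or none does. If $\Sigma$ is connected and (8) is solvable, then $\iota$ is constant. In that case one stability test, on one consistent system, decides between the two.

**Corollary 1.** Assume (A1)–(A3). The static law $u=Kx+Lr$ achieves $(\varepsilon,\gamma)$-matching if and only if $L$ is invertible, $R=(1-\varepsilon^2)L^{-1}[-K\ \ I]$ satisfies (8), and $\iota=0$ on $\Sigma$. These gains form a convex set in the coordinates $(L^{-1}K,L^{-1})$.

*Proof.* A nonzero $r\in\ell_2$ with values in $\ker L$, together with $w=0$, gives $z=0$ and violates (5). So $L$ is invertible, and Theorem 1 applies. ∎

**Remark 1.** If $z(t)\in\mathbb R^m$, then $\det M_\Theta=\overline{\det G}\,\det\operatorname{col}(P_\Theta,\bar C)$. So $\iota$ is the number of nonminimum-phase zeros and delays of the system, minus that of the reference model.

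For any size of $z$, suppose that $C_{\rm m}=C$ and that $\Theta$ satisfies the matching conditions $A+BK=A_{\rm m}$, $BL=B_{\rm m}$. Multiplying $M_\Theta$ on the right by $\left[\begin{smallmatrix}I&0\\K&L\end{smallmatrix}\right]$ gives

$$\det M_\Theta\,\det L=\det(I-\zeta A_{\rm m})\det(G^*G),$$

and hence $\iota(\Theta)=0$.

## IV. Including Arbitrary Linear Controllers

The inverse form could be a restriction. The next theorem shows that it is not, unless the index is negative for every consistent system. By Remark 1, that exception cannot occur when the true system satisfies the matching conditions.

**Theorem 2.** Assume (A1)–(A3), and suppose that $\iota(\Theta_0)$ is nonnegative or undefined for some $\Theta_0\in\Sigma$. Then the data are informative for $(\varepsilon,\gamma)$-MRC if and only if $\iota=0$ on $\Sigma$ and some polynomial matrix $R$ satisfies (8). In that case (6) achieves $(\varepsilon,\gamma)$-matching.

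*Proof.* (Sufficiency): This is Theorem 1.

(Necessity): Let (4) achieve $(\varepsilon,\gamma)$-matching.

*Step 1: the controller has a bounded causal inverse form.* We have $T_{M_\Theta}v=(P_\Theta v,G^*\bar Cv)$, where $G^*$ is the adjoint of $G$ on $\ell_2$. Thus $T_{M_\Theta}\mathcal S_\Theta(d,r)=(d,G^*z)$. For $d=0$, (5) and (A2) give

$$\langle r,G^*z\rangle\ge(1-\varepsilon)\|Gr\|^2\ge c_0\|r\|^2$$

with $c_0>0$. By the Lax–Milgram lemma, the map $r\mapsto G^*z$ is invertible. Hence the block triangular operator $T_{M_\Theta}\mathcal S_\Theta$ is invertible for every $\Theta\in\Sigma$.

In particular $T_{M_\Theta}$ is onto. By Lemma 1(i), $\iota(\Theta)$ is defined and equals $-\dim\ker T_{M_\Theta}$. The hypothesis then forces $T_{M_{\Theta_0}}$ to be invertible, so $\mathcal S_{\Theta_0}$ is invertible.

Since $\mathcal S_{\Theta_0}$ is causal and onto, its restriction to each finite horizon is onto. This restriction is square and block lower triangular, with diagonal blocks $\left[\begin{smallmatrix}I&0\\K(t,t)&L(t,t)\end{smallmatrix}\right]$. So every $L(t,t)$ is invertible, and $\mathcal L$ has a causal inverse on sequences. The controller is therefore equivalent to

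$$\mathcal Rv=(1-\varepsilon^2)r,\qquad \mathcal R=(1-\varepsilon^2)\mathcal L^{-1}[-\mathcal K\ \ I].$$

The operator $\mathcal R$ is bounded, being a multiple of the second component of $\mathcal S_{\Theta_0}^{-1}$.

It follows that every $\mathcal S_\Theta$ is the inverse of the bounded operator $\operatorname{col}(P_\Theta,\mathcal R/(1-\varepsilon^2))$. This has two consequences. First, every $T_{M_\Theta}$ is invertible, so $\iota=0$ on $\Sigma$. Second, $\mathcal S_\Theta$ is continuous in $\Theta$, and so is uniformly bounded on $\Sigma$.

*Step 2: a convex operator inequality.* Call $v\in\ell_2$ a trajectory of $\Theta$ if $P_\Theta v=\zeta Ew$ for some $w\in\ell_2$. Such a $v$ is the closed-loop response to $w$ and $r=\mathcal Rv/(1-\varepsilon^2)$. By (1) and (5),

$$\begin{aligned}&\|(\bar C-G\mathcal R)v\|^2-\varepsilon^2\|\bar Cv\|^2-\mu\|P_\Theta v\|^2\\&\qquad\le-(1-\varepsilon^2)(1-c)\big(\varepsilon^2\|Gr\|^2+\gamma^2\|w\|^2\big).\end{aligned}$$

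By (A2) and the uniform bound on $\mathcal S_\Theta$, there is a $\delta>0$ such that

$$\|(\bar C-G\mathcal R)v\|^2\le\varepsilon^2\|\bar Cv\|^2+\mu\|P_\Theta v\|^2-\delta\|v\|^2\tag{10}$$

for all $\Theta\in\Sigma$ and all trajectories $v$ of $\Theta$.

*Step 3: removing the time variation.* Let $\sigma$ be the delay operator and put $\mathcal R_k=(\sigma^*)^k\mathcal R\sigma^k$. Causality gives $\sigma^k\mathcal R_k=\mathcal R\sigma^k$. The isometry $\sigma$ commutes with $\bar C$, $G$ and $P_\Theta$, and it maps trajectories to trajectories. Applying (10) to $\sigma^kv$ shows that $\mathcal R_k$ satisfies (10). By convexity, so does $\bar{\mathcal R}_j=\frac1j\sum_{k<j}\mathcal R_k$.

These averages are bounded in norm by $\|\mathcal R\|$, so a subsequence converges in the weak operator topology. The limit is causal, and it satisfies (10) because the norm is weakly lower semicontinuous. Moreover,

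$$\sigma^*\bar{\mathcal R}_j\sigma-\bar{\mathcal R}_j=(\mathcal R_j-\mathcal R_0)/j\to0.$$

Hence the limit is a lower triangular Toeplitz operator. Its symbol $R_\infty$ is bounded and analytic in the open disc, with real Taylor coefficients.

*Step 4: passing to a polynomial.* Fix $\Theta\in\Sigma$. Every initial state yields a closed-loop state in $\ell_2$, so $(A,B)$ is stabilizable. Choose $K$ with $A+BK$ Schur, and put

$$V=\begin{bmatrix}P_\Theta\\ [-K\ \ I]\end{bmatrix}^{-1}\begin{bmatrix}\zeta E&0\\0&I\end{bmatrix}.$$

This stable matrix maps $\ell_2$ to trajectories. On $\mathbb T$ it has full column rank and image $\mathcal V(\zeta)$, so $\mathcal V(\zeta)$ depends continuously on $\zeta$.

For a constant complex matrix $X$, let $f(X,\Theta,\zeta)$ be the maximum of $J_X(\Theta,\zeta,v)$ over unit vectors $v\in\mathcal V(\zeta)$. The function $f$ is continuous, and convex in $X$. Substitute $v=V\xi$ with $\xi\in\ell_2$ in (10) for $R_\infty$. Lemma 1(ii) gives $f(R_\infty(\zeta),\Theta,\zeta)\le-\delta$ for almost all $\zeta$.

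By uniform continuity of $f$ on compact sets, there is a $\theta>0$ such that, for all $\Theta\in\Sigma$ and $\zeta\in\mathbb T$,

$$f(R_\infty(\zeta'),\Theta,\zeta)\le-\delta/2\quad\text{for almost all }\zeta'\in\mathbb T\text{ with }|\zeta'-\zeta|<\theta.$$

The Fejér means $R^{(j)}$ of $R_\infty$ are real polynomial matrices. The value $R^{(j)}(\zeta)$ is an average of $R_\infty(\zeta')$ against a probability density whose mass on $|\zeta'-\zeta|\ge\theta$ tends to zero, uniformly in $\zeta$. Since $f$ is bounded on compact sets, Jensen's inequality gives $f(R^{(j)}(\zeta),\Theta,\zeta)<0$ on $\Sigma\times\mathbb T$ for large $j$. This is (8). ∎

**Remark 2.** The threshold $\varepsilon=1$ cannot be raised. For $\varepsilon>1$, any stabilizing feedback with $\mathcal L=0$ satisfies (5) for large $\gamma$. The problem is then simultaneous stabilization, where time variation helps [23].

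For instance, the two systems $x(t+1)=2x(t)\pm u(t)$ are both stabilized by $u(t)=2(-1)^tx(t)$. A time-invariant controller $R_xx+R_uu=0$ gives $\chi_\pm=(1-2\zeta)R_u\pm\zeta R_x$. These are equal at $0$ and opposite at $1/2$, so one of them vanishes in $[0,1/2]$.

## V. Conditions in Terms of the Data

### A. Polynomial noise models

Let $\pi(\zeta)=\det(I-\zeta A_{\rm m})$, and define

$$\mathcal M=\begin{bmatrix}\varepsilon^2\bar C^\top\bar C+P_\Theta^*\big(\mu I+\tau(I-EE^\top)\big)P_\Theta&\bar\pi(\bar C-GR)^*\\ \pi(\bar C-GR)&|\pi|^2I\end{bmatrix}.$$

This matrix is affine in $(R,\tau)$ and polynomial in $(\Theta,\operatorname{Re}\zeta,\operatorname{Im}\zeta)$.

**Theorem 3.** Assume (A1)–(A3). Let $\Sigma=\{\Theta\mid g_j(\Theta)\ge0,\ j=1,\dots,J\}$ for polynomials $g_j$, including a possibly redundant bound $g_1=c_1-\operatorname{tr}\Theta\Theta^\top$. Then $R$ satisfies (8) if and only if

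$$\begin{bmatrix}\operatorname{Re}\mathcal M&-\operatorname{Im}\mathcal M\\ \operatorname{Im}\mathcal M&\operatorname{Re}\mathcal M\end{bmatrix}=\delta I+\Xi_0+\sum_jg_j\Xi_j+(1-|\zeta|^2)\Xi\tag{11}$$

for some $\tau\in\mathbb R$, $\delta>0$, SOS matrices $\Xi_j$ and symmetric polynomial matrix $\Xi$.

*Proof.* By a Schur complement, $\mathcal M>0$ on $\Sigma\times\mathbb T$ if and only if $J_R<\tau|(I-EE^\top)P_\Theta v|^2$ for all $v\ne0$. This implies (8). Conversely, if it failed for every $\tau$, unit violating vectors would accumulate, as $\tau\to\infty$, at a violation of (8). Now apply Lemma 2 with the constraints $g_j$ and $\pm(1-|\zeta|^2)$. ∎

For fixed degrees, (11) is an LMI problem jointly in the controller and the certificate. Under the hypothesis of Theorem 2, the data are therefore informative exactly when $\iota=0$ on $\Sigma$ and one of these LMIs is feasible. This covers bounds on individual noise samples without enclosing them in a single QMI.

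### B. Quadratic matrix inequalities

For the noise model of [1], the hierarchy can be avoided. Let

$$\mathcal W=\left\{W\ \middle|\ [I\ \ W]\,\Phi\,[I\ \ W]^\top\ge0\right\},\qquad N=\begin{bmatrix}I&Y_+\\0&-Z_-\end{bmatrix}\Phi\begin{bmatrix}I&Y_+\\0&-Z_-\end{bmatrix}^\top,\tag{12}$$

where $\Phi$ is symmetric, $\Phi_{22}<0$, and $Z_-$ has full row rank. Put $\Lambda=-N_{22}>0$, $\hat\Theta=N_{12}\Lambda^{-1}$ and $Q=N_{11}+N_{12}\Lambda^{-1}N_{21}$. Completing the square gives

$$\Sigma=\{\hat\Theta+Q^{1/2}\Delta\Lambda^{-1/2}\mid \Delta\text{ real},\ \Delta^\top\Delta\le I\}.$$

Let $F(R)$ be the maximum of $J_R$ over $\Theta\in\Sigma$, $\zeta\in\mathbb T$ and unit $v\in\mathcal V(\zeta)$. Then $F$ is convex, and (8) means $F(R)<0$.

**Theorem 4.** Assume (A1)–(A3) and the noise model (12), with all problem data rational.

(a) For $R$ with rational coefficients, (8) is decidable in polynomial time.

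(b) Given a degree $k$ and rational $c_1,\delta>0$, one can compute an $R$ of degree at most $k$ such that $F(R)\le F(R')+\delta$ for every $R'$ of degree at most $k$ and coefficient norm at most $c_1$. The time is polynomial in $k$ and the bit length of the input, including $c_1$ and $\delta$.

*Proof.* We show that $F(R)\ge t$ can be decided by Lemma 3, for rational $t$.

First we eliminate $\Theta$. For a complex vector $v$, write $[v]=[\operatorname{Re}v\ \ \operatorname{Im}v]$. We claim that $\{\Theta v\mid\Theta\in\Sigma\}$ consists of the vectors $\hat\Theta v+Qe$, $e\in\mathbb C^q$, for which the $2\times2$ matrix

$$\Gamma=[v]^\top\Lambda^{-1}[v]-[e]^\top Q[e]$$

is positive semidefinite. If $\Gamma\ge0$, a real contraction $\Delta$ maps $\Lambda^{-1/2}[v]$ to $Q^{1/2}[e]$, and this gives a suitable $\Theta$. Conversely, given $\Delta$, take $e=(Q^{1/2})^\dagger\Delta\Lambda^{-1/2}v$.

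Next we eliminate $\zeta$. Write $R=\sum_{j=0}^kR_j\zeta^j$. Take complex unknowns $v_0=v=\operatorname{col}(x,u)$, $v_1,\dots,v_k$, $x_{\rm m}$, $w$ and $e$, and put

$$\begin{aligned}s&=\operatorname{col}(x,\ x_{\rm m},\ v_1,\dots,v_k),\\ s_+&=\operatorname{col}\Big(Sv+E(\hat\Theta v+Qe+w),\ A_{\rm m}x_{\rm m}+B_{\rm m}\textstyle\sum_jR_jv_j,\ v_0,\dots,v_{k-1}\Big).\end{aligned}$$

The equation $s=\zeta s_+$ says that $P_\Theta v=\zeta Ew$, $v_j=\zeta^jv$ and $x_{\rm m}=\zeta(I-\zeta A_{\rm m})^{-1}B_{\rm m}Rv$. In that case $J_R$ equals the quadratic form

$$J=|Cx-C_{\rm m}x_{\rm m}|^2-\varepsilon^2|Cx|^2-\mu|w|^2.$$

By the equality case of Cauchy–Schwarz, $s=\zeta s_+$ for some $\zeta\in\mathbb T$ if and only if $|s|^2=|s_+|^2$ and $|s^*s_+|^2=|s|^4$. With real slack variables $\xi_i$, we conclude that $F(R)\ge t$ if and only if the following system is solvable:

$$\begin{gathered}|v|^2=1,\qquad |s|^2=|s_+|^2,\qquad |s^*s_+|^2=|s|^4,\\ \operatorname{tr}\Gamma=\xi_1^2,\qquad\det\Gamma=\xi_2^2,\qquad J-t=\xi_3^2.\end{gathered}$$

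The sum of the squared residuals is a polynomial of degree four in twelve real quadratic forms, whatever the dimensions. So Lemma 3 applies, and $t=0$ gives (a).

For (b), let $X$ be the rational solution of $X-A_{\rm m}^\top XA_{\rm m}=I$. If $y=(I-\zeta A_{\rm m})x$ with $\zeta\in\mathbb T$, then $|x|^2=2\operatorname{Re}x^*Xy-y^*Xy\le2\|X\||x||y|$. So $\|(I-\zeta A_{\rm m})^{-1}\|\le2\|X\|$, and $|F(R)|$ has a bound of polynomial bit length. Bisection then evaluates $F$ to any accuracy in polynomial time. A convex function with such an oracle can be minimized to any accuracy over a ball in polynomial time [24, Thm. 4.3.13]. Apply this to the ball of radius $c_1+1$. ∎

Here $\Sigma$ is connected. Once $F(R)<0$, it remains to test the closed loop of $\hat\Theta$ for stability. If the test fails, then $\iota>0$, and by Theorem 2 no linear controller succeeds. Theorem 4 is a complexity result, and we do not claim that its algorithm is practical.

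### C. Scalar input and output

For input/output data with $m=q=1$, write the system as $a(\zeta)y=\zeta b(\zeta)u+\zeta w$, with $a(0)=1$. A vector $v\in\mathcal V(\zeta)$ corresponds to a free pair $(y,u)\in\mathbb C^2$. We have $|P_\Theta v|=|ay-\zeta bu|$ and $Rv=R_yy+R_uu$, where $R_y,R_u$ range over all real polynomials.

If $b(\zeta)\ne0$, use $y$ and $ay-\zeta bu$ as coordinates. By Cauchy–Schwarz, (8) becomes

$$\varepsilon^{-2}|\zeta b-G(\zeta bR_y+aR_u)|^2+\mu^{-1}|GR_u|^2<|b|^2\quad\text{on }\Sigma\times\mathbb T.\tag{13}$$

If $b(\zeta)=0$, both (8) and (13) fail.

Let $\vartheta=\operatorname{col}(1,\Theta^\top)$. Define known row vectors by $a=\mathbf a(\zeta)\vartheta$, $b=\mathbf b(\zeta)\vartheta$ and $1=\mathbf e\,\vartheta$, and put

$$\Psi=\operatorname{col}\Big(\varepsilon^{-1}\big(\zeta\mathbf b-G(\zeta R_y\mathbf b+R_u\mathbf a)\big),\ \mu^{-1/2}GR_u\mathbf e\Big).$$

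**Corollary 2.** Assume (A1)–(A3), scalar input and output, and the noise model (12). Then $R$ satisfies (8) if and only if, for every $\zeta\in\mathbb T$, there is a $\tau(\zeta)\ge0$ with

$$\begin{bmatrix}\operatorname{Re}(\mathbf b^*\mathbf b)-\tau N&\operatorname{Re}\Psi^\top&\operatorname{Im}\Psi^\top\\ \operatorname{Re}\Psi&I&0\\ \operatorname{Im}\Psi&0&I\end{bmatrix}>0.\tag{14}$$

*Proof.* At a fixed $\zeta$, (13) says that $\vartheta^\top\operatorname{Re}(\mathbf b^*\mathbf b-\Psi^*\Psi)\vartheta>0$ whenever $\vartheta^\top N\vartheta\ge0$. Since $N_{22}<0$ and $\Sigma\ne\emptyset$, the strict S-lemma [6, Thm. 4.10] makes this equivalent to $\operatorname{Re}(\mathbf b^*\mathbf b-\Psi^*\Psi)-\tau N>0$ for some $\tau\ge0$. A Schur complement gives (14). ∎

## VI. The Best Achievable Tracking Error

We now ask which feature of the data limits the accuracy. In this section the input and output are scalar, and $G=\zeta G_0$, where $G_0$ has no zeros in $\overline{\mathbb D}$. Define

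$$\varepsilon^\star=\inf\{\varepsilon\in(0,1)\mid\text{the data are informative for }(\varepsilon,\gamma)\text{-MRC for some }\gamma\},$$

with $\varepsilon^\star=1$ if the set is empty.

Here $\det M_\Theta=\overline{G}\zeta b$. So $\iota=\operatorname{wind}b$ is never negative, and Theorem 2 applies. If some consistent $b$ vanishes in $\overline{\mathbb D}$, then $\varepsilon^\star=1$. *Assume from now on that none does*, and let $h_\Theta=a/b$.

Let $\mathcal A$ be the set of functions that are continuous on $\overline{\mathbb D}$, analytic inside, and have real Taylor coefficients. With $\alpha=G_0R_u$ and $\varphi=1-\zeta G_0R_y$, condition (13) reads

$$\varepsilon^{-2}|\varphi-\alpha h_\Theta|^2+\mu^{-1}|\alpha/b|^2<1.\tag{15}$$

Polynomials are dense in $\mathcal A$, and $G_0$ is invertible in $\mathcal A$. Letting $\gamma\to\infty$, we obtain

$$\varepsilon^\star=\inf_{\alpha,\varphi\in\mathcal A,\ \varphi(0)=1}\ \max_{\Sigma\times\mathbb T}|\varphi-\alpha h_\Theta|.\tag{16}$$

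In particular, $\varepsilon^\star$ does not depend on $G_0$.

**Lemma 4.** Let $h^c\in\mathcal A$ with $h^c(0)\ne0$. Let $\kappa$ be a positive, even trigonometric polynomial with $|h_\Theta-h^c|^2\le\kappa$ on $\Sigma\times\mathbb T$. Then $\varepsilon^\star\le\operatorname{GM}(\kappa)^{1/2}/|h^c(0)|$.

*Proof.* By the Fejér–Riesz theorem, $\kappa=|O|^2$ for a real polynomial $O$ without zeros in $\overline{\mathbb D}$. Then $O(0)^2=\operatorname{GM}(\kappa)$. Take $\alpha=O(0)/(h^c(0)O)$ and $\varphi=\alpha h^c$ in (16). ∎

**Theorem 5.** Under (A1) and the assumptions of this section, let

$$\rho(\zeta)=\tfrac12\max_{\Theta,\Theta'\in\Sigma}|h_\Theta(\zeta)-h_{\Theta'}(\zeta)|,\qquad\eta=\operatorname{GM}(\rho)\,\max_\Sigma|b(0)|.$$

Then $\eta/(1+\eta)\le\varepsilon^\star\le\min\{1,2\eta\}$.

*Proof.* Let $\Theta_1$ maximize $|b(0)|$. For the upper bound, apply Lemma 4 with $h^c=h_{\Theta_1}$ and $4\rho^2<\kappa<4\rho^2+\delta$, and let $\delta\downarrow0$.

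For the lower bound, let $\alpha,\varphi$ give a value $\varepsilon<1$ in (16). Subtracting the errors of two systems gives $|\alpha|\rho\le\varepsilon$ on $\mathbb T$. Since $|\alpha(0)|\le\operatorname{GM}(|\alpha|)$, we get $|\alpha(0)|\operatorname{GM}(\rho)\le\varepsilon$. The maximum principle gives $|1-\alpha(0)h_{\Theta_1}(0)|\le\varepsilon$, so $|\alpha(0)|\ge(1-\varepsilon)\max_\Sigma|b(0)|$. Hence $(1-\varepsilon)\eta\le\varepsilon$. ∎

So accuracy depends on the geometric mean of the uncertainty over frequency, which can be far below its peak. We next bound this mean for $l'=0$, that is, for

$$y(t+1)=\theta_1y(t)+\dots+\theta_ny(t-n+1)+bu(t)+w(t).\tag{17}$$

This is an input/state system in controller canonical form, with noise in the input direction. We need the following lemma, whose Toeplitz case follows from classical facts [19].

**Lemma 5.** Let $\Omega>0$ be a real matrix of size $n+1$. Suppose its leading and trailing $n\times n$ principal blocks satisfy $\Omega_+\le\lambda\Omega_-$ with $\lambda\ge1$. Let $\psi(\zeta)=\operatorname{col}(1,\zeta,\dots,\zeta^n)$ and $\kappa=\psi^*\Omega^{-1}\psi$. Then

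$$\operatorname{GM}(\kappa)\le(n+1)\lambda^n\kappa(0).$$

*Proof.* First let $\lambda=1$. Write $e_1$ for the first unit vector, and put $\omega=1/\kappa(0)$. This is the Schur complement of $\Omega_-$ in $\Omega$. So for some $c\in\mathbb R^n$,

$$\Omega=\omega e_1e_1^\top+D\Omega_-D^\top,\qquad D=\operatorname{col}(c^\top,I).$$

The first $n$ rows of $D$ form a companion matrix $A_c$. Hence $\Omega_-\ge\Omega_+=\omega e_1e_1^\top+A_c\Omega_-A_c^\top$, and iteration gives

$$\Omega_-\ge\Omega_\infty:=\omega\sum_{k\ge0}A_c^ke_1e_1^\top(A_c^\top)^k.$$

The series converges and $(A_c,e_1)$ is controllable, so $A_c$ is Schur. Thus $p(\zeta)=\det(I-\zeta A_c)$ satisfies $\operatorname{GM}(|p|^2)=1$.

The matrix $\omega e_1e_1^\top+D\Omega_\infty D^\top$ is the covariance of $n+1$ consecutive samples of the autoregressive process with spectral density $\omega/|p|^2$. Therefore $\Omega\ge\int\psi\psi^*\omega/|p|^2$. Multiplying by $\Omega^{-1}$ and taking traces gives $\int\kappa\omega/|p|^2\le n+1$. By Jensen's inequality, $\operatorname{GM}(\kappa)\,\omega\le n+1$.

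For general $\lambda$, apply this case to the matrix with entries $\lambda^{(i+j)/2}\Omega_{ij}$, $0\le i,j\le n$. It gives $\operatorname{GM}(\kappa(\lambda^{-1/2}\,\cdot))\le(n+1)\kappa(0)$. The function $\log(|\zeta|^{2n}\kappa(1/\zeta))$ is subharmonic, being the logarithm of the squared norm of a polynomial vector. Comparing its means over the circles of radius $1$ and $\lambda^{1/2}$ gives $\operatorname{GM}(\kappa)\le\lambda^n\operatorname{GM}(\kappa(\lambda^{-1/2}\,\cdot))$. ∎

**Theorem 6.** Let the data be generated by (17), with noise model $\sum_tw(t)^2\le\nu^2$ and $Z_-$ of full row rank. Let $G$ be as in this section. Suppose the range $[b_-,b_+]$ of $b$ over $\Sigma$ excludes zero, and put

$$\beta=\frac{b_+-b_-}{|b_++b_-|},\qquad\lambda=\min\{\lambda'\ge1\mid X_+X_+^\top\le\lambda'X_-X_-^\top\}.$$

Then

$$\beta\le\varepsilon^\star\le\sqrt{n+1}\,\lambda^{n/2}\beta.$$

No causal controller, even a nonlinear or adaptive one, guarantees a relative error below $\beta$.

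*Proof.* (Lower bound): Let $w=0$, and choose $r\in\ell_2$ so that $z_{\rm m}$ is the unit pulse at $t=1$. The input $u(0)$ is the same for all systems, and $\max_\pm|b_\pm u(0)-1|\ge\beta$.

(Upper bound): Identify the polynomial $h=a/b$ with its coefficient vector, so that $h_0=1/b$. The matrix $H=\operatorname{col}(Y_+,X_-)$ has first $n$ rows $X_+$ and last $n$ rows $X_-$. Consistency with the data means

$$|h^\top H-U_-|^2\le\nu^2h_0^2.\tag{18}$$

No solution of (18) has $h_0=0$, because $Z_-$ has full row rank.

We claim that $\Omega=HH^\top-\nu^2e_1e_1^\top$ is positive definite. Suppose $f^\top\Omega f\le0$ with $f\ne0$. If $f_0=0$, the rows of $X_-$ are dependent. If $f_0\ne0$, then $a=f/f_0$ and $b=0$ form a consistent system. Both are excluded.

So (18) is an ellipsoid $(h-h^c)^\top\Omega(h-h^c)\le s^2$ with $s\ge0$. With $\kappa$ as in Lemma 5, we have $|h(\zeta)-h^c(\zeta)|^2\le s^2\kappa(\zeta)$. The coefficient $h_0$ ranges over the interval with endpoints $h_0^c\pm s\kappa(0)^{1/2}$. The relative half-width $\beta$ is unchanged under $b\mapsto1/b$, so $\beta=s\kappa(0)^{1/2}/|h^c_0|$. Applying Lemma 4 to $(s^2+\delta)\kappa$ and letting $\delta\downarrow0$ gives

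$$\varepsilon^\star\le\beta\big(\operatorname{GM}(\kappa)/\kappa(0)\big)^{1/2}.$$

Finally, $\Omega_+=X_+X_+^\top-\nu^2e_1e_1^\top\le\lambda X_-X_-^\top=\lambda\Omega_-$, so Lemma 5 applies. ∎

Since $X_+X_+^\top-X_-X_-^\top=x(T)x(T)^\top-x(0)x(0)^\top$, we have $\lambda=1$ whenever the experiment ends at rest or returns to its initial state. For such data, the uncertainty in $b$ determines $\varepsilon^\star$ up to the factor $\sqrt{n+1}$, however uncertain $\theta_1,\dots,\theta_n$ are.

**Remark 3.** The order $\sqrt n$ is sharp. Take the unit pulse response of $y(t+1)=u(t)$, with $T=n+1$ and $0<\nu<\min\{1,\sqrt{2/n}\}$. Then $\lambda=1$ and $\beta=\nu$. All $h=1+f$ with $f(0)=0$ and coefficient norm $|f|\le\nu$ are consistent, so $\rho\ge\nu\sqrt{n/2}$. Theorem 5 gives $\varepsilon^\star\ge\beta\sqrt{n/8}$.

## VII. Example

Without noise, exact matching requires identification when $B_{\rm m}$ has $m$ independent columns [2, Thm. 1]. The following example shows that accurate matching does not require accurate identification.

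Let $n\ge4$ be even, $G=\zeta$ and $\nu=2^{-n/4}$. Factor $1+\zeta^{2n}=p_-(\zeta)p_+(\zeta)$, where $p_\pm(0)=1$ and $p_-$ has the $n$ roots with negative real part. Each of these is more than $\sqrt2$ away from $1$, so $|p_-(1)|>2^{n/2}$.

Start the system $y(t+1)=u(t)$ at rest. Apply the coefficients of $p_+$ as input, followed by zeros, until $T=2n+1$. The realized noise is zero, but the designer knows only the model (17) and the bound $\nu$. The rows of $Z_-$ are shifts of the input, so they are independent. In terms of coefficient norms, a system is consistent if and only if $|(a-b)p_+|\le\nu$.

*Accurate matching is possible.* The constant coefficient gives $|1-b|\le\nu$, so $\beta\le\nu$. Since $x(T)=0$, Theorem 6 gives

$$\varepsilon^\star\le\sqrt{n+1}\,2^{-n/4}.$$

*The system is exponentially uncertain.* The two systems $h^\pm=1\pm\nu p_-/2$ satisfy (18), because $|(h^\pm-1)p_+|=\nu/\sqrt2\le\nu(1-\nu/2)$. Their inverse steady-state gains $h^\pm(1)$ differ by more than $2^{n/4}$.

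*Static gains fail.* Suppose $u=Kx+Lr$ achieves $(\varepsilon,\gamma)$-matching. By Corollary 1, (15) holds with a constant $\alpha$. Evaluating it for $h^\pm$ at $\zeta=1$ gives $|\alpha|2^{n/4}\le2\varepsilon$. The maximum principle for $h=1$ gives $\alpha\ge1-\varepsilon$. Hence

$$\varepsilon>1-2^{1-n/4}.$$

For $n=64$, the same data therefore guarantee an error below $1.3\cdot10^{-4}$ with a dynamic controller, and no error below $0.9999$ with static gains.

The noise gain $\gamma$ is large here, but only in proportion to the signal-to-noise ratio of the experiment. We have $\kappa(0)\le1/(1-\nu^2)\le4/3$, and $\kappa\ge(n+1)/\operatorname{tr}\Omega\ge|p_+|^{-2}$ on $\mathbb T$. Also $|h_0^cb|\ge1/3$. So the function $\alpha$ of Lemma 4 satisfies $|\alpha/b|^2\le12(n+1)|p_+|^2$. By (15), the pair

$$\varepsilon=2\sqrt{n+1}\,\nu,\qquad\gamma=5\sqrt{n+1}\,|p_+|$$

is achievable once $\varepsilon\le1/2$. If the noise during operation satisfies $\|w\|/\|z_{\rm m}\|\le\nu/|p_+|$, the ratio allowed in the experiment, the relative error stays below $3\varepsilon$.

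## VIII. Conclusions

Under (A1)–(A3), MRC with a guaranteed tracking error is a convex problem in the inverse form of the controller, for both input/state and input/output data. Internal stability is decided by an index that does not involve the controller. Unless this index is negative for all consistent systems, the conditions characterize informativity among all linear controllers. For scalar input and output, they also identify the part of the uncertainty that limits the accuracy.

The results do not cover reference models with fewer inputs than the system, or general linear controllers when the index is negative throughout $\Sigma$. Bounds on the required controller degree also remain open.
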